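\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\bY}{\mathbb{Y}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\clip}{clip}

\begin{document}

\title{Optimal Decision Rules for Composite Neyman-Pearson Testing: A Short Proof and a Counterexample}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Composite binary hypothesis testing is studied under a false-alarm constraint, with an objective that averages a nonlinear function of the detection probability. Song, Dulek, and Gezici showed that optimal rules compare a weighted likelihood ratio with a single threshold. A short proof of this theorem is given under its original hypotheses. An optimal rule is compared with one clipped perturbation of itself, and the intermediate value theorem supplies the threshold. No form of the Neyman-Pearson lemma is invoked. The same comparison handles composite null hypotheses under average and worst-case constraints. The other principal claim of these authors, that every power function is realized by a generalized Bayes rule, is shown to be false for the normal location family. The models in which it holds are characterized, and an approximate version is proved.
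\end{abstract}

\section{Introduction}\label{sec:intro}

A binary hypothesis test uses an observation to choose between a null and an alternative hypothesis. When both are \emph{simple}, the Neyman-Pearson (NP) lemma shows that a likelihood ratio test has the largest detection probability at a given false-alarm level \cite{NP}. The usual proof takes a quantile of the likelihood ratio as the threshold, randomizes at ties to reach the prescribed level, and compares the resulting test with its competitors \cite{LR}. A recent proof through partial matching also uses this quantile and randomization \cite{Tabri}. Dantzig and Wald \cite{DW} treated necessity for signed integrands and several constraints, and Chernoff and Scheff\'e \cite{CS} allowed a nonlinear function of finitely many integrals as the objective.

When the null hypothesis is \emph{composite}, the standard approach replaces it by a least-favorable mixture \cite{Lehmann}. Such mixtures have been studied through Lagrange duality \cite{KW}, nonsmooth convex analysis \cite{CK}, and Fenchel duality \cite{RK}. Koning \cite{Koning} allows arbitrary null hypotheses and a nonlinear utility, which acts on the outcome of the test rather than on its power.

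The work closest to ours is that of Song, Dulek, and Gezici \cite{SDG}, who maximize an average of $g(p(\theta))$, where $p$ is the power function and $g$ need not be concave or monotone. They state two principal results. The \emph{threshold theorem} \cite[Theorem 5]{SDG}, extended to composite nulls in \cite[Theorems 8 and 10]{SDG}, describes the optimal rules. The \emph{realization claim} \cite[Theorem 3]{SDG} asserts that generalized Bayes rules produce all power functions. We give a simpler proof of the first at full strength. The second cannot be proved as stated, because it is false. Our contributions are as follows.

\begin{enumerate}
\item In Section \ref{sec:structural}, we show that the conclusion of the realization claim holds exactly when some non-zero signed mixture of the densities vanishes (see Theorem \ref{thm:dichotomy}). It therefore fails for the normal location family (see Corollary \ref{cor:normal}). Under the original hypotheses, generalized Bayes rules can still match any power function at finitely many points while approximating it uniformly (see Theorem \ref{thm:approx}).

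\item In Section \ref{sec:simple}, we prove the threshold theorem (see Theorem \ref{thm:simple}). We keep the linearization step of \cite{SDG}, remove the Arzel\`a-Ascoli argument, and replace the generalized NP lemma by a pointwise inequality and the intermediate value theorem.

\item In Sections \ref{sec:avg} and \ref{sec:sup}, the same inequality yields both extensions to composite nulls (see Theorems \ref{thm:avg} and \ref{thm:sup}). For the worst-case constraint, the least-favorable distribution is constructed within the proof, and $g$ no longer has to be increasing.
\end{enumerate}

The clipping device is borrowed from optimization, where a constrained optimum is a fixed point of a projected gradient step \cite{Goldstein}, \cite{Troltzsch}, and where projection onto a box under one linear constraint is a familiar problem \cite{Stefanov}. We claim only its use in the present proofs.

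\section{Problem Formulation}\label{sec:problem}

We adopt the setting of \cite{SDG}. The compact set $\Theta\subset\bR^{d_1}$ is the disjoint union of non-empty Borel sets $\Theta_0$ (the null) and $\Theta_1$ (the alternative). Under $\theta$, the observation has density $f_\theta$ with respect to a $\sigma$-finite measure $\mu$ on $\bY\subset\bR^{d_2}$. As the mixtures in \cite{SDG} presuppose, $f_\theta(y)$ is jointly measurable. The set $\Delta$ of decision rules consists of the measurable maps $\delta:\bY\to[0,1]$. The power function of $\delta$ is $p(\theta;\delta):=\int\delta f_\theta\,d\mu$, and $\cP$ is the set of all power functions. The abbreviation ``a.e.'' refers to $\mu$ unless another measure is named.

For a finite signed measure $\nu$ on $\Theta$, let $f_\nu(y):=\int f_\theta(y)\,\nu(d\theta)$, with value zero on the $\mu$-null set where the integral does not converge absolutely. By Fubini's theorem, $f_\nu\in L^1(\mu)$ and
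\begin{equation}\label{eq:fubini}
\int_{\bY}\delta f_\nu\,d\mu=\int_\Theta p(\theta;\delta)\,\nu(d\theta),\qquad \delta\in\Delta.
\end{equation}

We use two textbook compactness facts, the second only for Theorem \ref{thm:sup}.
\begin{enumerate}[label=(C\arabic*),leftmargin=*]
\item Every sequence in $\Delta$ has a subsequence $(\delta_n)$ and a limit $\delta\in\Delta$ such that $\int\delta_nh\,d\mu\to\int\delta h\,d\mu$ for all $h\in L^1(\mu)$. This is the sequential Banach-Alaoglu theorem; see \cite[Theorem A.5.1]{LR}.
\item On a compact metric space, a sequence of non-negative measures with bounded masses has a weakly convergent subsequence \cite[Theorem 13.29]{Klenke}.
\end{enumerate}

\section{Structural Results}\label{sec:structural}

This section introduces the comparison lemma used throughout and then examines the realization claim. Our three assumptions are those of \cite{SDG}, with the same numbers.

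\begin{assumption}\label{as:model}
The map $\theta\mapsto f_\theta$ is continuous from $\Theta$ to $L^1(\mu)$, and the distributions $f_\theta\,d\mu$ all have the same null sets.
\end{assumption}

Under this assumption each power function is continuous, because $|p(\theta;\delta)-p(\theta';\delta)|\le\|f_\theta-f_{\theta'}\|_1$. If $p(\theta;\delta)$ equals $0$ or $1$ at one $\theta$, then $\delta$ takes that value almost surely under $\theta$, and hence under every parameter. Since $\Theta$ is compact, each $p\in\cP$ therefore satisfies
\begin{equation}\label{eq:tri}
p\equiv0,\qquad\text{or}\qquad p\equiv1,\qquad\text{or}\qquad m\le p\le1-m\ \text{ for some }m>0.
\end{equation}

\subsection{Generalized Bayes Rules}

Given $G\in L^1(\mu)$, call $\delta\in\Delta$ a \emph{threshold rule for $G$} if, for a.e.~$y$,
\begin{equation}\label{eq:threshold}
\delta(y)=\begin{cases}1,&\text{if }G(y)>0,\\0,&\text{if }G(y)<0.\end{cases}
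\end{equation}
Nothing is required where $G=0$; the values of $\delta$ there form the randomization function $\gamma$ of \cite{SDG}.

A \emph{generalized Bayes rule} is a threshold rule for $f_\nu$, where $\nu$ is a non-zero finite signed measure. The rules in \cite[Theorem 3]{SDG} are those with
\begin{equation}\label{eq:form}
\nu=\pi^+-c\,\pi^-,
\end{equation}
where $c\ge0$ and $\pi^+,\pi^-$ are mutually singular probability measures. Any $\nu$ that takes both signs is a positive multiple of such a measure.

Write $\clip(x):=\min\{1,\max\{0,x\}\}$. The next lemma recognizes a threshold rule from a single comparison.

\begin{lemma}\label{lem:clip}
Let $\delta\in\Delta$, $G\in L^1(\mu)$, and $\delta':=\clip(\delta+G)$. If $\int(\delta'-\delta)G\,d\mu\le0$, then $\delta$ is a threshold rule for $G$, and $\delta'=\delta$ a.e.
\end{lemma}
\begin{proof}
Given in Appendix \ref{app:clip}.
\end{proof}

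\subsection{General Structural Results}

The realization claim reads as follows: if Assumption \ref{as:model} holds and $\cP$ has empty interior in $(C(\Theta),\|\cdot\|_\infty)$, then every $p\in\cP$ is the power function of a generalized Bayes rule with $\nu$ as in \eqref{eq:form}. The constant power function $1/2$ decides whether this conclusion holds.

\begin{theorem}\label{thm:dichotomy}
The following are equivalent, whether or not generalized Bayes rules are restricted to the form \eqref{eq:form}.
\begin{enumerate}[label=\roman*)]
\item Every $p\in\cP$ is the power function of a generalized Bayes rule.
\item The constant $1/2$ is the power function of a generalized Bayes rule.
\item Some non-zero finite signed measure $\nu$ satisfies $f_\nu=0$ a.e.
\end{enumerate}
\end{theorem}
\begin{proof}
Given in Appendix \ref{app:structural}.
\end{proof}

In case iii), almost every observation is a tie and \emph{every} rule is a generalized Bayes rule. So even when the conclusion is true, it does not narrow the search for an optimal rule.

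\begin{corollary}\label{cor:normal}
Let $\Theta=[-1,1]$ and let $f_\theta$ be the $N(\theta,1)$ density on $\bR$. Then Assumption \ref{as:model} holds and $\cP$ has empty interior, but no generalized Bayes rule has power function $1/2$. Hence \cite[Theorem 3]{SDG} is false.
\end{corollary}
\begin{proof}
Given in Appendix \ref{app:structural}.
\end{proof}

\begin{remark}
The error is in \cite[Appendix B]{SDG}, where a weak limit of signed measures of total variation one is asserted to have total variation one. The measures with mass $1/2$ at $1/n$ and mass $-1/2$ at $0$ converge weakly to zero. The underlying obstruction is classical: a separable closed convex set in a Banach space contains a point that is not a proper support point (see \cite{Lazar}, where this is credited to Rolewicz). The proof of the threshold theorem in \cite{SDG} does not use the faulty step.
\end{remark}

The original hypotheses do imply an approximate form of the claim.

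\begin{theorem}\label{thm:approx}
Let Assumption \ref{as:model} hold and let $\cP$ have empty interior. For every $p\in\cP$, finite set $F\subset\Theta$, and $\epsilon>0$, there is a generalized Bayes rule $\delta$, with finitely supported $\nu$, such that
\[
p(\cdot\,;\delta)=p\ \text{ on }F\qquad\text{and}\qquad\|p(\cdot\,;\delta)-p\|_\infty\le\epsilon.
\]
Unless $p\equiv0$ or $p\equiv1$, the measure $\nu$ can be taken of the form \eqref{eq:form}.
\end{theorem}
\begin{proof}
Given in Appendix \ref{app:structural}.
\end{proof}

\begin{remark}
The proof uses the finite-dimensional geometry of \cite{DW}, and the result is in the spirit of complete class theorems for limits of Bayes tests \cite{BM}. Nothing in this subsection is needed later.
\end{remark}

\section{Simple Null versus Composite Alternative}\label{sec:simple}

Fix $\alpha\in(0,1)$, a probability measure $\Lambda_1$ on $\Theta_1$, and a function $g:[0,1]\to\bR$. For $\Theta_0=\{\theta_0\}$, the problem is
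\begin{equation}\label{eq:simple}
\max_{\delta\in\Delta}\ J(\delta):=\int_{\Theta_1}g(p(\theta;\delta))\,\Lambda_1(d\theta)
\qquad\text{subject to}\quad p(\theta_0;\delta)\le\alpha.
\end{equation}

\begin{assumption}\label{as:smooth}
The function $g$ is continuous on $[0,1]$ and has a continuous derivative on $(0,1)$.
\end{assumption}

\begin{assumption}\label{as:incr}
The derivative $g'$ is positive on $(0,1)$.
\end{assumption}

Let $\bar\delta_0\equiv0$ be the rule that never rejects. To an optimal rule $\delta^*$ we attach the function
\begin{equation}\label{eq:H}
H(y):=\int_{\Theta_1}g'(p(\theta;\delta^*))\,f_\theta(y)\,\Lambda_1(d\theta),
\end{equation}
which the proof shows to be well defined and integrable. The following is the threshold theorem \cite[Theorem 5]{SDG}.

\begin{theorem}\label{thm:simple}
Let Assumptions \ref{as:model} and \ref{as:smooth} hold. In i) and ii), assume also that $\bar\delta_0$ does not solve \eqref{eq:simple}.
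\begin{enumerate}[label=\roman*)]
\item Some optimal rule $\delta^*$ satisfies \eqref{eq:threshold} at every $y\in\bY$, with $G=H-\kappa f_{\theta_0}$ for some $\kappa\in\bR$.
\item Every optimal rule $\delta^*$ is a threshold rule for $H-\kappa f_{\theta_0}$ for some $\kappa\in\bR$.
\item Under Assumption \ref{as:incr}, the rule $\bar\delta_0$ is not optimal, and every optimal rule meets the constraint with equality.
\end{enumerate}
\end{theorem}
\begin{proof}
Given in Appendix \ref{app:main}.
\end{proof}

\begin{remark}
The proof considers the rules $\clip(\delta^*+H-tf_{\theta_0})$. As $t$ increases, their false-alarm probability moves continuously from $1$ to $0$, so at some $t=\kappa$ it equals that of $\delta^*$. This competitor cannot improve on $\delta^*$ to first order, which is exactly the hypothesis of Lemma \ref{lem:clip}.
\end{remark}

\begin{remark}
In \cite{SDG}, existence is derived from compactness of $\cP$ in $C(\Theta)$, and the threshold from the necessity part of the generalized NP lemma \cite[Theorem 3.6.1]{LR}, which rests on a separating hyperplane. Here pointwise convergence of power functions suffices for existence, and no hyperplane is needed. The quantile and tie-breaking constructions of the ordinary NP lemma also disappear, because clipping is continuous in $t$ even when the likelihood ratio has atoms.
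\end{remark}

\section{Composite Null and Alternative: Integrated False-Alarm Control}\label{sec:avg}

Now let $\Theta_0$ be general, fix a probability measure $\Lambda_0$ on it, and consider
\begin{equation}\label{eq:avg}
\max_{\delta\in\Delta}\ J(\delta)\qquad\text{subject to}\quad\int_{\Theta_0}p(\theta;\delta)\,\Lambda_0(d\theta)\le\alpha.
\end{equation}
The next statement is \cite[Theorem 8]{SDG}. It needs no additional argument, so we prove it together with Theorem \ref{thm:simple}.

\begin{theorem}\label{thm:avg}
Theorem \ref{thm:simple} remains true with problem \eqref{eq:avg} in place of \eqref{eq:simple} and $f_{\Lambda_0}$ in place of $f_{\theta_0}$.
\end{theorem}
\begin{proof}
Given in Appendix \ref{app:main}.
\end{proof}

\section{Composite Null and Alternative: Supremum False-Alarm Control}\label{sec:sup}

The last problem bounds the false-alarm probability at every null parameter:
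\begin{equation}\label{eq:sup}
\max_{\delta\in\Delta}\ J(\delta)\qquad\text{subject to}\quad\sup_{\theta\in\Theta_0}p(\theta;\delta)\le\alpha.
\end{equation}
The following result contains \cite[Theorem 10]{SDG}, which imposes Assumption \ref{as:incr} throughout.

\begin{theorem}\label{thm:sup}
Let $\Theta_0$ be closed. Theorem \ref{thm:simple} remains true with problem \eqref{eq:sup} in place of \eqref{eq:simple} and $f_{\widetilde\Lambda_0}$ in place of $f_{\theta_0}$, where $\widetilde\Lambda_0$ is a probability measure on $\Theta_0$ that may depend on $\delta^*$. Moreover, one can choose $\kappa\ge0$ and $\widetilde\Lambda_0$ so that either $\kappa=0$ or $p(\theta;\delta^*)=\alpha$ for $\widetilde\Lambda_0$-a.e.~$\theta$.
\end{theorem}
\begin{proof}
Given in Appendix \ref{app:sup}.
\end{proof}

\begin{remark}
The scalar $t$ now becomes a measure $\lambda$ on $\Theta_0$, which is found by minimizing a convex functional. This functional is the dual objective of \cite{KW}, \cite{RK}, smoothed by a quadratic term centered at $\delta^*$ as in the proximal method \cite{Rockafellar}. Its first-order conditions show directly that the clipped rule is feasible, so no duality theorem is used.
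\end{remark}

\section{Conclusion}

One comparison with a clipped rule proves the threshold theorem of \cite{SDG} under each of the three false-alarm constraints. The realization claim of that paper is false in general. Under its hypotheses, generalized Bayes rules approximate every power function uniformly and can match it on any finite set.

\appendices

\section{Proof of Lemma \ref{lem:clip}}\label{app:clip}

\begin{proof}[Proof of Lemma \ref{lem:clip}]
Where $G>0$ we have $\delta'\ge\delta$, with equality only if $\delta=1$. Where $G<0$ we have $\delta'\le\delta$, with equality only if $\delta=0$. Where $G=0$ we have $\delta'=\delta$. Thus $(\delta'-\delta)G\ge0$ everywhere. By hypothesis this product vanishes a.e., and both conclusions follow.
\end{proof}

\section{Proofs of Theorem \ref{thm:dichotomy}, Corollary \ref{cor:normal}, and Theorem \ref{thm:approx}}\label{app:structural}

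\begin{proof}[Proof of Theorem \ref{thm:dichotomy}]
The constant rule $1/2$ has power function $1/2$, so i) implies ii).

Suppose that $\delta$ is a threshold rule for $f_\nu$, with $\nu\ne0$, and has power function $1/2$. Then $(2\delta-1)f_\nu=|f_\nu|$ a.e., and \eqref{eq:fubini} gives
\[
\int|f_\nu|\,d\mu=\int(2\delta-1)f_\nu\,d\mu=\int_\Theta\bigl(2p(\theta;\delta)-1\bigr)\,\nu(d\theta)=0.
\]
So ii) implies iii).

If iii) holds, every rule is a threshold rule for $f_\nu$. Also $\nu(\Theta)=\int f_\nu\,d\mu=0$, so $\nu$ takes both signs and can be scaled to the form \eqref{eq:form}. This gives i).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:normal}]
The densities are positive and translation is continuous in $L^1(\bR)$, so Assumption \ref{as:model} holds. Each $p\in\cP$ is the convolution of a bounded function with a normal density, and is therefore differentiable. Consequently $\theta\mapsto p(\theta)+\epsilon|\theta|$ lies outside $\cP$ for every $\epsilon>0$, and $\cP$ has empty interior.

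The Fourier transform of $f_\nu$ is $e^{-s^2/2}\int e^{is\theta}\,\nu(d\theta)$. By uniqueness of Fourier transforms, $f_\nu=0$ a.e.\ forces $\nu=0$. Thus iii) of Theorem \ref{thm:dichotomy} fails, and so does ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:approx}]
The set $\{f_\theta:\theta\in\Theta\}$ is compact in $L^1(\mu)$. We may therefore enlarge the finite set $F$ so that each $\theta$ has some $\theta'\in F$ with $\|f_\theta-f_{\theta'}\|_1\le\epsilon$. If two rules $\delta_1,\delta_2$ have equal power on $F$, then
\[
|p(\theta;\delta_1)-p(\theta;\delta_2)|=\Bigl|\int(\delta_1-\delta_2)(f_\theta-f_{\theta'})\,d\mu\Bigr|\le\epsilon.
\]
It thus suffices to match $p$ on $F$.

For a finite set $E\subset\Theta$, the restrictions of power functions to $E$ form a convex set $\cP_E\subset\bR^E$, which is compact by (C1). If $F=\Theta$, put $E=F$ and $q=p$. Otherwise pick $\theta_1\notin F$, put $E=F\cup\{\theta_1\}$, and let $q$ maximize $q(\theta_1)$ among the elements of $\cP_E$ that equal $p$ on $F$. Then $q$ is a boundary point of $\cP_E$, by the empty-interior hypothesis in the first case and by maximality in the second.

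A supporting hyperplane at $q$ gives a non-zero signed measure $\nu$ on $E$ such that any rule $\delta$ realizing $q$ maximizes $\int\delta f_\nu\,d\mu$ over $\Delta$. By Lemma \ref{lem:clip}, $\delta$ is a threshold rule for $f_\nu$.

Finally, if $\nu$ has only one sign, then $\delta$ has power $0$ or $1$ at any atom of $\nu$. Applying \eqref{eq:tri} first to $p(\cdot\,;\delta)$ and then to $p$, which agree on $F$, gives $p\equiv0$ or $p\equiv1$.
\end{proof}

\section{Proof of Theorems \ref{thm:simple} and \ref{thm:avg}}\label{app:main}

Problem \eqref{eq:simple} is the case of \eqref{eq:avg} in which $\Lambda_0$ is the point mass at $\theta_0$, so we treat \eqref{eq:avg}. Let $S(\delta)$ denote the left side of the constraint. Steps 2 and 4 follow the arguments in \cite[Appendix C]{SDG}.

\begin{proof}[Proof of Theorems \ref{thm:simple} and \ref{thm:avg}]
\emph{Step 1 (existence).} The rule $\bar\delta_0$ is feasible and $g$ is bounded. Apply (C1) to a maximizing sequence of feasible rules. Along the subsequence the power functions converge pointwise, so by bounded convergence the limit is feasible and optimal.

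\emph{Step 2 (linearization).} Assume that $\bar\delta_0$ is not optimal, and let $\delta^*$ be any optimal rule, with power function $p^*$. Then $p^*\not\equiv0$, and $p^*\not\equiv1$ because $\alpha<1$. By \eqref{eq:tri}, $m\le p^*\le1-m$ for some $m>0$. Hence $g'(p^*)$ is bounded and $H\in L^1(\mu)$.

If $\delta$ is feasible and $0\le\epsilon\le1/2$, then $\delta^*+\epsilon(\delta-\delta^*)$ is feasible. Its power stays in $[m/2,1-m/2]$, where $g'$ is bounded. We may therefore differentiate under the integral, and \eqref{eq:fubini} and optimality give
\begin{equation}\label{eq:linear}
\int(\delta-\delta^*)H\,d\mu=\frac{d}{d\epsilon}\,J\bigl(\delta^*+\epsilon(\delta-\delta^*)\bigr)\Big|_{\epsilon=0^+}\le0 .
\end{equation}

\emph{Step 3 (threshold).} For $t\in\bR$, put
\[
\delta_t:=\clip(\delta^*+H-tf_{\Lambda_0}).
\]
By dominated convergence, $S(\delta_t)=\int\delta_tf_{\Lambda_0}\,d\mu$ is continuous in $t$, tends to $1$ as $t\to-\infty$, and tends to $0$ as $t\to\infty$. Since $m\le S(\delta^*)\le\alpha$, some $\kappa\in\bR$ has $S(\delta_\kappa)=S(\delta^*)$. The rule $\delta_\kappa$ is then feasible, and \eqref{eq:linear} yields
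\[
\int(\delta_\kappa-\delta^*)(H-\kappa f_{\Lambda_0})\,d\mu=\int(\delta_\kappa-\delta^*)H\,d\mu\le0 .
\]
Lemma \ref{lem:clip} now proves ii). Redefining $\delta^*$ on the null set where \eqref{eq:threshold} fails changes neither $p^*$ nor $H$, which proves i).

\emph{Step 4 (equality in the constraint).} Let Assumption \ref{as:incr} hold and let $S(\delta)<\alpha$. By \eqref{eq:tri}, $p(\cdot\,;\delta)<1$ everywhere. The rule $\delta+(\alpha-S(\delta))(1-\delta)$ is feasible and has strictly larger power at every $\theta$, hence a strictly larger objective. So $\delta$ is not optimal. This applies in particular to $\bar\delta_0$, and iii) follows.
\end{proof}

\section{Proof of Theorem \ref{thm:sup}}\label{app:sup}

\begin{proof}[Proof of Theorem \ref{thm:sup}]
Now let $S(\delta)=\sup_{\theta\in\Theta_0}p(\theta;\delta)$. The feasible set is still convex and closed under pointwise limits of power functions. Raising the power by at most $\epsilon$ still raises $S$ by at most $\epsilon$. Hence Steps 1, 2, and 4 of Appendix \ref{app:main} apply verbatim, and only Step 3 must be replaced. Fix an optimal $\delta^*$ as in Step 2.

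We may assume that $\mu$ is finite. Indeed, take an integrable $w>0$ and replace $\mu$ by $w\,d\mu$ and $f_\theta$ by $f_\theta/w$. This preserves the null sets, the power functions, and the signs of all mixtures.

Let $Q(x):=\max_{0\le s\le1}(sx-s^2/2)$. The maximum is attained at $s=\clip(x)$, and we have $Q'=\clip$ and $0\le Q(x)\le|x|$. For a finite non-negative measure $\lambda$ on $\Theta_0$, put
\[
\delta_\lambda:=\clip(\delta^*+H-f_\lambda),\qquad
D(\lambda):=\int Q(\delta^*+H-f_\lambda)\,d\mu+\alpha\lambda(\Theta_0)<\infty .
\]
By the definition of $Q$ and \eqref{eq:fubini},
\[
D(\lambda)=\max_{\delta\in\Delta}\Bigl\{\int\bigl(\delta(\delta^*+H)-\tfrac12\delta^2\bigr)\,d\mu+\int_{\Theta_0}\bigl(\alpha-p(\theta;\delta)\bigr)\,\lambda(d\theta)\Bigr\}.
\]
Power functions are continuous, so $D$ is a supremum of weakly continuous functions and is weakly lower semicontinuous. Since $D(\lambda)\ge\alpha\lambda(\Theta_0)$ and $\Theta_0$ is compact, (C2) provides a minimizer $\lambda$.

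Let $\sigma$ be a unit point mass in $\Theta_0$ or the measure $-\lambda$. In both cases $\lambda+\epsilon\sigma\ge0$ for $0\le\epsilon\le1$. As $|Q'|\le1$, dominated convergence gives
\[
0\le\frac{d}{d\epsilon}\,D(\lambda+\epsilon\sigma)\Big|_{\epsilon=0^+}=\int_{\Theta_0}\bigl(\alpha-p(\theta;\delta_\lambda)\bigr)\,\sigma(d\theta).
\]
The point masses show that $\delta_\lambda$ is feasible. The choice $\sigma=-\lambda$ then shows that $p(\theta;\delta_\lambda)=\alpha$ for $\lambda$-a.e.~$\theta$. By \eqref{eq:linear} and the feasibility of $\delta^*$,
\[
\int(\delta_\lambda-\delta^*)(H-f_\lambda)\,d\mu=\int(\delta_\lambda-\delta^*)H\,d\mu-\int_{\Theta_0}(\alpha-p^*)\,d\lambda\le0 .
\]
By Lemma \ref{lem:clip}, $\delta^*$ is a threshold rule for $H-f_\lambda$ and equals $\delta_\lambda$ a.e. In particular, $p^*=\alpha$ holds $\lambda$-a.e. Take $\kappa=\lambda(\Theta_0)$ and $\widetilde\Lambda_0=\lambda/\kappa$, with $\widetilde\Lambda_0$ arbitrary if $\kappa=0$. This proves ii) and the last assertion, and i) follows by redefining $\delta^*$ on a null set as before.
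\end{proof}

\end{document}
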